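\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\taff}{\theta^*_{\rm aff}}

\title{\bf The Breakdown Value in Linear-Exponential-Quadratic Control of Fully Coupled FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the risk-averse linear-exponential-quadratic problem for a fully coupled forward-backward stochastic system with continuous deterministic coefficients, additive forward noise, a decoupling field and a convex cost. Two cases are treated. In the first, the backward state and the Brownian motion are scalar and the cost is coercive in $(Z,u)$. In the second, all dimensions are arbitrary, the cost is coercive in $u$, and $Z$ enters neither the drifts nor the cross terms. We characterize the breakdown value of the risk-sensitive parameter: below it there is a unique optimal control, and above it every control has infinite cost. It is the supremum of the parameters for which a Hamilton--Jacobi inequality with a discontinuous Hamiltonian has a convex homogeneous solution. An equivalent criterion uses two Riccati equations that are switched and averaged. The inequality also gives the leading asymptotics of the logarithm of the optimal cost for large initial states, and its quadratic solutions give the breakdown value of affine controls. In a scalar example the ratio of the two breakdown values tends to infinity with the horizon. Thus, unlike in Jacobson's forward problem, an optimal control can exist while every affine control has infinite cost.

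\vspace{2mm}
\noindent{\bf Keywords:}\quad forward-backward stochastic differential equation, risk-sensitive control, linear-exponential-quadratic control, breakdown value, Riccati equation.

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N10

\section{Introduction}

The linear-exponential-quadratic (LEQ, for short) problem is the basic model of risk-sensitive control. For forward systems with additive noise it was solved by Jacobson \cite{Jac}; see also Whittle \cite{Whi} and Duncan \cite{Dun}. The optimal cost is finite only up to a breakdown value of the risk-sensitive parameter. That value is detected by the blow-up of one Riccati equation, and below it an affine feedback is optimal. These facts connect the subject with $H_\infty$ control (Glover and Doyle \cite{GD}) and with deterministic games (James \cite{Jam}, Criens and Nendel \cite{CN}).

When the dynamics contain expectations of the future, the state equation becomes a forward-backward stochastic differential equation (FBSDE, for short). Risk-neutral linear-quadratic problems were solved by Lim and Zhou \cite{LZ} for backward equations and by Hu et al. \cite{HJX} for fully coupled ones, and the optimal feedbacks are again linear. Risk-sensitive maximum principles for FBSDEs are due to Khallout and Chala \cite{KC}, Moon \cite{Moon}, and Lin and Shi \cite{LS}. Hu et al. \cite{HLW} recently obtained a maximum principle for quadratic convex generators and unbounded terminal data. In economics, the exponential criterion describes a planner who distrusts a model that the private sector trusts. Hansen and Sargent \cite{HS} and Kwon and Miao \cite{KM} give recursive formulations of such problems and compute policies.

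The work closest to ours is Section 5 of Lin and Shi \cite{LS}. They posed, in dimension one, the LEQ problem with the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=[A_1X+B_1Y+C_1Z+D_1u+b]\,dt+\sigma\,dW,\\
-dY&=[A_2X+B_2Y+C_2Z+D_2u+g]\,dt-Z\,dW,\quad t\in[0,T],\\
X(0)&=x_0,\quad Y(T)=GX(T),
\end{aligned}\right.
\end{equation}
and the cost functional $J_\theta(x_0;u)=\E[e^{\theta L(u)}]$, $\theta>0$, where
\begin{equation}\label{cost}
L(u)=\int_0^Tl(t,X,Y,Z,u)\,dt+\tfrac12\ip{S_1X(T)}{X(T)}+\tfrac12\ip{S_2Y(0)}{Y(0)}
\end{equation}
and $l$ is a quadratic form. They proposed an affine feedback built from two coupled Riccati equations, solved these equations near $T$, and left global solvability open. Their feedback is not optimal in general (Remark \ref{rem:LS}). We know of no result which says for which $\theta$ this problem has a finite value, or whether affine controls suffice.

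We answer both questions under Assumptions \ref{A1} and \ref{A2} below. These require continuous deterministic data, a decoupling field, and a convex cost that is coercive in $u$. The process $Z$ may enter the drifts and the cross terms when $Y$ and $W$ are scalar and the cost is coercive in $(Z,u)$. The contributions are the following.
\begin{itemize}
\item The breakdown value $\theta^*$ is characterized by a deterministic first-order inequality whose Hamiltonian jumps on a subspace. For $0<\theta<\theta^*$ there is a unique optimal control, and the same inequality gives the leading term of the logarithm of the optimal cost for large initial states (Theorem \ref{main}).
\item Affine controls correspond exactly to the quadratic solutions of the inequality, and general controls to its convex homogeneous solutions.
\item A Riccati criterion for $\theta^*$ holds on any horizon. One must switch between two Riccati equations and also average their solutions (Theorem \ref{ric}).
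\item In a scalar example, affine controls break down before $\theta=6$ on every horizon, while $\theta^*\ge cT^{1/4}$ for large $T$ (Theorem \ref{gap}). So no affine feedback formula can solve the problem in general.
\end{itemize}

The main tool is the cumulant generating function of the state, weighted by the cost already incurred. Several auxiliary ideas come from elsewhere. Treating $Z$ as a control and penalizing the terminal constraint is done in Ma and Yong \cite{MY} and in \cite{LZ,HJX}. Our selection and feedback constructions follow the control Lyapunov method of Artstein \cite{Art} and Sontag \cite{Son}. Conjugate convex Lyapunov functions appear in Goebel et al. \cite{GTHL}. Regularization of subsolutions along a discontinuity is described in Barles and Chasseigne \cite{BC}. McEneaney \cite{McE} uses switched Riccati equations for maxima of quadratic Hamiltonians. In robust stabilization, Petersen \cite{Pet} showed that nonlinear feedback can succeed where linear feedback fails.

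Section 2 formulates the problem. Section 3 states the main results, which are proved in Section 4. Section 5 contains the example, and Section 6 lists what remains open.

{\bf Notations.} We write $s=(x,y)$ and $\xi=(p,q)$ for points of $\R^n\times\R^m$, and $\X=(X,Y)$. The gradient $\nabla$, the subdifferential $\partial$ and the convex conjugate $\Psi^*(t,s)=\sup_\xi\{\ip{\xi}{s}-\Psi(t,\xi)\}$ refer to the space variable. \emph{Homogeneous} means positively homogeneous of degree two in that variable. The positive constants $c,C$ may change from line to line.

\section{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\F_t)$. The processes $X,Y,Z,u$ take values in $\R^n,\R^m,\R^{m\times d},\R^k$. The set $\mathcal U$ of admissible controls consists of all progressively measurable $u$ with $\E\int_0^T|u|^2dt<\infty$. The running cost is
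$$l(t,s,z,u)=\tfrac12\ip{R(t)(s,z,u)}{(s,z,u)}.$$

\begin{assumption}\label{A1}
(i) The coefficients of \eqref{state} and $R$ are deterministic and continuous in $t$. The matrices $R(t),S_1,S_2$ are symmetric and positive semi-definite.

(ii) The following equation has a solution on $[0,T]$:
$$\dot\beta+\beta A_1+B_2\beta+\beta B_1\beta+A_2=0,\qquad\beta(T)=G.$$
\end{assumption}

Part (ii) is the usual decoupling condition for the well-posedness of \eqref{state}; see \cite{MY}. It involves neither the cost nor $\theta$.

\begin{assumption}\label{A2}
For some $\delta_0>0$, one of the following holds.

(a) $m=d=1$ and $l(t,s,z,u)\ge\delta_0(|z|^2+|u|^2)$.

(b) $C_1=C_2=0$, $l(t,s,z,u)=l(t,s,0,u)+l(t,0,z,0)$ and $l(t,s,z,u)\ge\delta_0|u|^2$.
\end{assumption}

A control is called \emph{affine} if
$$u(t)=u_0(t)+\int_0^tu_1(t,r)\,dW(r)$$
with deterministic square integrable $u_0,u_1$. The feedbacks of \cite{Jac} and \cite{LS} generate such controls. Put $J^*_\theta(x_0)=\inf_{u\in\mathcal U}J_\theta(x_0;u)$ and
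$$\theta^*=\sup\{\theta>0:J^*_\theta(x_0)<\infty\},\qquad
\taff=\sup\{\theta>0:J_\theta(x_0;u)<\infty\text{ for some affine }u\}.$$
The state under $u=0$ is Gaussian, so $0<\taff\le\theta^*\le\infty$ by Fernique's theorem. The problem is to determine these two numbers.

\section{Main result}

\subsection{A Hamilton--Jacobi inequality}

Define
\begin{align}
f(t,s,z,u)&=\big(A_1x+B_1y+C_1z+D_1u,\ -A_2x-B_2y-C_2z-D_2u\big),\notag\\
h(t,s,z,\xi)&=\min_u\{l(t,s,z,u)+\ip{\xi}{f(t,s,z,u)}\},\notag\\
H_\theta(t,s,\xi)&=h(t,s,0,\xi)+\frac\theta2|\sigma(t)^\top p|^2\,\mathbf 1_{\{q=0\}}.\label{Ham}
\end{align}
The function $h$ is a quadratic form in $(s,z,\xi)$ and is convex in $(s,z)$. The last term of \eqref{Ham} equals $\inf_z\frac\theta2|\sigma^\top p+z^\top q|^2$: the process $Z$ can offset the noise except where $q=0$. The terminal data are encoded by
$$\Phi(s)=\tfrac12\ip{S_1x}{x}\ \text{ if }y=Gx,\qquad\Phi(s)=+\infty\ \text{ otherwise}.$$

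\begin{definition}
A Borel function $\Psi:[0,T]\times\R^{n+m}\to\R$, bounded on bounded sets and convex in $\xi$, is a \emph{subsolution at level} $\theta\ge0$ if, for all $\xi$ and all $t_1<t_2$,
\begin{equation}\label{sub}
\Psi(t_2,\xi)-\Psi(t_1,\xi)\ge\int_{t_1}^{t_2}\min_{s\in\partial\Psi(t,\xi)}H_\theta(t,s,\xi)\,dt.
\end{equation}
A \emph{certificate} is a homogeneous subsolution with $\Psi(T,\cdot)\le\Phi^*$. It is \emph{quadratic} if every $\Psi(t,\cdot)$ is a quadratic form.
\end{definition}

For smooth $\Psi$, \eqref{sub} reads $\Psi_t\ge H_\theta(t,\nabla\Psi,\xi)$. In general, for fixed $\xi$, it says that $\Psi(t,\xi)+Ct$ is nondecreasing for some $C$ and that $\Psi_t$ dominates the integrand for a.e.\ $t$. A homogeneous subsolution satisfies $0\le\Psi\le C|\xi|^2$.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Then, for every $x_0$:

(i) $\theta^*=\sup\{\theta:\text{there is a certificate at level }\theta\}$. For $0<\theta<\theta^*$ there is a unique optimal control.

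(ii) $\taff=\sup\{\theta:\text{there is a quadratic certificate at level }\theta\}$.

(iii) For $0<\theta<\theta^*$ and $x\in\R^n$,
\begin{equation}\label{asym}
\lim_{\lambda\to\infty}\frac{\ln J_\theta^*(\lambda x)}{\theta\lambda^2}
=\mathcal V_\theta(x):=\inf_{\Psi}\inf_{y\in\R^m}\Big\{\Psi^*(0,x,y)+\tfrac12\ip{S_2y}{y}\Big\}<\infty,
\end{equation}
where $\Psi$ ranges over the certificates at level $\theta$.
\end{theorem}

\begin{remark}
Within these assumptions, $\theta^*$ does not depend on $x_0,b,g,S_2,C_1,C_2$, or on any weight involving $Z$. If $b=g=0$, dividing the state and the control by $\lambda$ turns \eqref{asym} into the small-noise limit with diffusion coefficient $\sigma/\lambda$ and parameter $\theta\lambda^2$.
\end{remark}

\subsection{A Riccati criterion}

Let $R_{ss},R_{su},R_{uu}$ be the blocks of $R$ belonging to $(s,u)$, and put
$$\mathbb A=\begin{bmatrix}A_1&B_1\\-A_2&-B_2\end{bmatrix},\qquad\mathbb D=\begin{bmatrix}D_1\\-D_2\end{bmatrix},$$
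$$\mathcal R(t,P)=P\mathbb A+\mathbb A^\top P+R_{ss}-(P\mathbb D+R_{su})R_{uu}^{-1}(P\mathbb D+R_{su})^\top .$$
For $N>0$ consider the two Riccati equations
\begin{equation}\label{Ri}
\dot P+\mathcal R(t,P)+i\,P\begin{bmatrix}\theta\sigma\sigma^\top&0\\0&-NI_m\end{bmatrix}P=0,\qquad i=0,1.
\end{equation}
For $\kappa\ge1$ define the symmetric matrix $P_\kappa$ by
$$\Phi_\kappa(s)=\tfrac12\ip{P_\kappa s}{s}=\tfrac12\ip{S_1x}{x}+\frac\kappa2|y-Gx|^2+\frac1{2\kappa}|s|^2 .$$
Let $\mathcal P(\theta,\kappa,N)$ be the set of pairs $(t,P)$, $t\in[0,T]$, obtained from $(T,P_\kappa)$ by finitely many operations of two kinds:
\begin{itemize}
\item follow one of the equations \eqref{Ri} backward in time, within its interval of existence;
\item take a convex combination of matrices already obtained at the same time $t$.
\end{itemize}

\begin{theorem}\label{ric}
Let Assumptions \ref{A1} and \ref{A2} hold. There is a constant $K_0$, independent of $\theta,\kappa,N$, such that for $\theta>0$:

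(i) If $\theta<\theta^*$, then for every sufficiently large $\kappa$ there is $N$ for which $\mathcal P(\theta,\kappa,N)$ is bounded.

(ii) If $\mathcal P(\theta,\kappa,N)$ is bounded, then $\theta\le(1+K_0\kappa^{-1/2})\theta^*$.

\noindent Consequently,
$$\theta^*=\lim_{\kappa\to\infty}\sup\{\theta:\mathcal P(\theta,\kappa,N)\text{ is bounded for some }N\}.$$
\end{theorem}

If the backward equation is removed, \eqref{Ri} with $i=1$ is Jacobson's equation.

\section{Proof of the main result}

Assumptions \ref{A1} and \ref{A2} hold throughout this section.

\subsection{Two preliminary lemmas}

By the inequalities of Jensen and Doob, for $a>0$ and a random variable $\eta\ge0$,
\begin{equation}\label{doob}
\E\sup_t\exp\big(a\,\E[\eta|\F_t]^2\big)\le\E\sup_t\E\big[e^{a\eta^2/2}\big|\F_t\big]^2\le4\,\E e^{a\eta^2}.
\end{equation}

\begin{lemma}\label{apriori}
For $u\in\mathcal U$, equation \eqref{state} has a unique square integrable solution, which is a continuous affine function of $u$. If $u$ is an affine control, $(X,Y,Z,u)$ is Gaussian. For every $\theta>0$ there are $c,C$, independent of $x_0$ and $u$, such that
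$$\E\exp\big(c\sup_t|\X(t)|^2\big)\le Ce^{C|x_0|^2}J_\theta(x_0;u).$$
\end{lemma}

\begin{proof}
Put $\tilde Y=Y-\beta X$, $\hat B=B_2+\beta B_1$ and $\hat C=C_2+\beta C_1$. Then \eqref{state} is equivalent to
\begin{equation}\label{tri}
\left\{\begin{aligned}
-d\tilde Y&=[\hat B\tilde Y+\hat CZ+(D_2+\beta D_1)u+g+\beta b]\,dt-(Z-\beta\sigma)\,dW,&\tilde Y(T)&=0,\\
dX&=[(A_1+B_1\beta)X+B_1\tilde Y+C_1Z+D_1u+b]\,dt+\sigma\,dW,&X(0)&=x_0.
\end{aligned}\right.
\end{equation}
The first equation is a linear BSDE not involving $X$, and the first assertion follows. If $u$ is affine, the Picard iterates of this BSDE are affine in $W$ with deterministic $Z$. This gives the second assertion.

Assumption \ref{A2} gives $\int_0^T(|C_1Z|+|C_2Z|+|u|)\,dt\le C\sqrt{L(u)}$. Hence, by \eqref{tri},
$$\sup_t|\X(t)|\le C\Big(1+|x_0|+\sup_t\E\big[\sqrt{L(u)}\,\big|\F_t\big]+\sup_t\Big|\int_0^t\sigma\,dW\Big|\Big).$$
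The estimate follows from \eqref{doob} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{calc}
(i) If $\Psi_1,\Psi_2$ are subsolutions at levels $\theta_1,\theta_2$ and $\alpha\in[0,1]$, then $\alpha\Psi_1+(1-\alpha)\Psi_2$ is a subsolution at level $\alpha\theta_1+(1-\alpha)\theta_2$. The zero function is a subsolution at level $0$.

(ii) The subsolutions at a fixed level are stable under adding constants, under the scalings $\mu^{-2}\Psi(t,\mu\xi)$ with $\mu>0$, under finite maxima, and under pointwise limits of sequences that are uniformly bounded on bounded sets.
\end{lemma}

\begin{proof}
(i) A convex combination of subgradients is a subgradient of the convex combination, and $H_\theta$ is convex in $(s,\theta)$. Also $H_0(t,0,\xi)\le0$.

(ii) Constants and scalings are immediate. Let $\Psi=\max(\Psi_1,\Psi_2)$ and fix $\xi$. For a.e.\ $t$ all three functions are differentiable in $t$. If $\Psi=\Psi_i$ at such a point, the time derivatives agree and $\partial\Psi_i\subset\partial\Psi$ there. For limits, use Fatou's lemma and the fact that cluster points of subgradients are subgradients of the limit.
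\end{proof}

\subsection{From controls to certificates}

\begin{proposition}\label{nec}
Let $0<\theta<\theta'$, $\lambda_j\to\infty$, $x_j/\lambda_j\to x$ and $u_j\in\mathcal U$. Suppose that
$$\limsup_j\frac{\ln J_{\theta'}(x_j;u_j)}{\theta'\lambda_j^2}<v<\infty .$$
Then there are a certificate $\Psi$ at level $\theta$ and $y\in\R^m$ with $\Psi^*(0,x,y)+\frac12\ip{S_2y}{y}\le v$.

If $J_{\theta'}(x_0;u)<\infty$ for some affine $u$, then there is a quadratic certificate at level $\theta$.
\end{proposition}

\begin{proof}
\emph{Step 1. The cumulant generating function.} Fix $v_0$ strictly between the upper limit and $v$, and discard finitely many $j$. Let $(\X_j,Z_j)$ be the state under $u_j$, and put
$$\mathcal E_j(t,\xi)=\exp\theta\Big(\lambda_j\ip{\xi}{\X_j(t)}+\tfrac12\ip{S_2Y_j(0)}{Y_j(0)}+\int_0^tl(r,\X_j,Z_j,u_j)\,dr\Big),$$
$$\Psi_j(t,\xi)=\frac{1}{\theta\lambda_j^2}\ln\E\,\mathcal E_j(t,\xi).$$
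H\"older's inequality with exponent $\theta'/\theta$, Young's inequality and Lemma \ref{apriori} show that $(1+\sup_t|\X_j|)\sup_t\mathcal E_j$ is integrable, and that $\Psi_j\le C(1+|\xi|^2)$ uniformly in $j$. The function $\Psi_j$ is convex in $\xi$, and $0\le\Psi_j(t,0)\le v_0$. Hence $\Psi_j$ and
$$\nabla\Psi_j=\E[\mathcal E_j\X_j/\lambda_j]\,/\,\E\,\mathcal E_j$$
are bounded on bounded sets, uniformly in $j$.

By It\^o's formula the drift of $\mathcal E_j$ is $\theta\lambda_j^2\mathcal E_j\Gamma_j$, where
$$\Gamma_j=\lambda_j^{-2}l+\lambda_j^{-1}\ip{\xi}{f+(b,-g)}+\frac\theta2|\sigma^\top p+Z_j^\top q|^2
\ge K_j(t,\X_j/\lambda_j,\xi)-C|\xi|/\lambda_j,$$
$$K_j(t,s,\xi):=\inf_z\Big\{h(t,s,z,\xi)+\frac\theta2|\sigma^\top p+\lambda_jz^\top q|^2\Big\}.$$
Assumption \ref{A2} gives $h\ge-C|\xi|(|\xi|+|s|)$, and in case (a) we may add $\frac{\delta_0}2|z|^2$ to this lower bound. So $K_j$ is finite and convex in $s$, and $\mathcal E_j\Gamma_j^-$ is integrable. By localization, with monotone convergence for $\Gamma_j^+$, the function $\E\,\mathcal E_j$ is absolutely continuous in $t$ with derivative $\theta\lambda_j^2\E[\mathcal E_j\Gamma_j]$. Jensen's inequality under the density $\mathcal E_j/\E\,\mathcal E_j$ now yields
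\begin{equation}\label{key}
\partial_t\Psi_j(t,\xi)\ge K_j\big(t,\nabla\Psi_j(t,\xi),\xi\big)-C|\xi|/\lambda_j\quad\text{for a.e. }t.
\end{equation}

\emph{Step 2. The limit is a subsolution.} The right side of \eqref{key} is bounded below on bounded sets, uniformly in $j$. By Helly's theorem and a diagonal argument, a subsequence of $\Psi_j$ converges to some $\Psi_\infty$ for every $t$, locally uniformly in $\xi$. If $\xi_j\to\xi$, all cluster points of $\nabla\Psi_j(t,\xi_j)$ lie in $\partial\Psi_\infty(t,\xi)$. We integrate \eqref{key} and apply Fatou's lemma.

In case (b), $h(t,s,z,\xi)\ge h(t,s,0,\xi)$. Thus $K_j\ge H_\theta$, and \eqref{sub} follows.

In case (a) with $q\ne0$, the minimizer $z$ in $K_j$ tends to zero, uniformly for bounded $s$. Thus $\liminf K_j(t,s_j,\xi)\ge h(t,s,0,\xi)$ whenever $s_j\to s$, and \eqref{sub} follows again.

In case (a) with $\xi=(p,0)$, use \eqref{key} at $\xi_j=(p,\eta/\lambda_j)$ for a fixed rational $\eta$. With $a=\sigma(t)^\top p$ we obtain, for a.e.\ $t$,
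$$\partial_t\Psi_\infty(t,\xi)\ge\min_z\Big\{F(z)+\frac\theta2(a+\eta z)^2\Big\},\qquad
F(z):=\min_{s\in\partial\Psi_\infty(t,\xi)}h(t,s,z,\xi).$$
The function $F$ is convex and coercive, so the right side is continuous in $\eta$. For a.e.\ $t$ the inequality therefore holds for all real $\eta$. If $a\neq0$, take $\zeta\in\partial F(0)$ and $\eta=-\zeta/(\theta a)$. Then
$$F(z)+\frac\theta2(a+\eta z)^2\ge F(0)+\zeta z+\frac\theta2a^2+\theta a\eta z=F(0)+\frac\theta2a^2 .$$
If $a=0$, the same lower bound follows by letting $\eta\to\infty$. This bound is the integrand in \eqref{sub}. Hence $\Psi_\infty$ is a subsolution at level $\theta$.

\emph{Step 3. Boundary values and homogeneity.} Since $Y_j(T)=GX_j(T)$, Fenchel's inequality gives $\mathcal E_j(T,\xi)\le\exp\theta(\lambda_j^2\Phi^*(\xi)+L(u_j))$. So $\Psi_\infty(T,\cdot)\le\Phi^*+v_0$. The vectors $\X_j(0)/\lambda_j=\nabla\Psi_j(0,0)$ are deterministic and bounded. So, for some $y$,
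$$\Psi_\infty(0,\xi)=\ip{\xi}{(x,y)}+\tfrac12\ip{S_2y}{y}.$$
Define
$$\Psi(t,\xi)=\sup_{\mu>0}\mu^{-2}\big(\Psi_\infty(t,\mu\xi)-v\big).$$
This is finite, because $\Psi_\infty-v\le v_0-v+C(|\xi|+|\xi|^2)\le C'|\xi|^2$. Rational $\mu$ suffice in the supremum, so $\Psi$ is a homogeneous subsolution by Lemma \ref{calc}. We have $\Psi(T,\cdot)\le\Phi^*$. The inequality $\Psi(0,\cdot)\ge\Psi_\infty(0,\cdot)-v$ gives the bound on $\Psi^*(0,x,y)$.

For the last assertion take $x_j=x_0$ and $u_j=u$. A Gaussian law weighted by an integrable exponential of a continuous quadratic polynomial is again Gaussian. Hence $\Psi_j(t,\xi)=\lambda_j^{-2}\Lambda(t,\lambda_j\xi)$, where $\Lambda(t,\cdot)$ is a polynomial of degree at most two. So $\Psi_\infty(t,\cdot)$ is a quadratic form. By homogeneity $\Psi_\infty(T,\cdot)\le\Phi^*$, and $\Psi_\infty$ is itself a certificate.
\end{proof}

\subsection{Regularization}

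The conjugate of a subsolution may be flat in $y$, and then the inequality is known only at some point of the flat set. Smoothing alone does not repair this. We also tilt the function so that its only critical point in $y$ is a point where the inequality holds.

\begin{proposition}\label{smooth}
Let $0<\theta<\theta'$, and let $\Psi$ be a homogeneous subsolution at level $\theta'$ with $\Psi(T,\cdot)\le\Phi_\kappa^*$. Then there are $N>0$ and a homogeneous function $V$, smooth and positive on $[0,T]\times(\R^{n+m}\setminus\{0\})$, such that for $s\neq0$,
\begin{equation}\label{strict}
V_t+H_0(t,s,\nabla V)+\tfrac12\big(\theta|\sigma^\top V_x|^2-N|V_y|^2\big)^+<0,\qquad V(T,s)>\Phi_\kappa(s),
\end{equation}
and $V(0,\cdot)\le(\theta'/\theta)\Psi^*(0,\cdot)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Strictness and averaging in time.} Taking $u=0$ gives $H_0\le C(|s|^2+|s||\xi|)$. So there is $c_0$ such that $\Psi^\epsilon=\epsilon e^{c_0(t-T)}|\xi|^2$ satisfies $\Psi^\epsilon_t\ge H_0(t,\nabla\Psi^\epsilon,\xi)+\Psi^\epsilon$ for all $\epsilon\in(0,1]$. Put $\alpha=\theta/\theta'$ and $\Psi_1=\alpha\Psi+(1-\alpha)\Psi^\epsilon$, with $\epsilon$ so small that $\Psi^\epsilon(T,\cdot)\le\frac12\Phi_\kappa^*$. As in Lemma \ref{calc}(i), $\Psi_1$ satisfies \eqref{sub} at level $\theta$ with an extra term $c|\xi|^2$ in the integrand.

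Let $\rho$ be a smooth probability density with compact support in $(0,1)$. For small $\tau>0$ put
$$\Psi_2(t,\xi)=\int_0^1\rho(r)\Psi_1(t_r,\xi)\,dr,\qquad t_r=(1-\tau)t+\tau Tr .$$
Then $\Psi_2$ is uniformly convex in $\xi$, and $\partial_t\Psi_2$ is jointly continuous. Choose measurably $s_r\in\partial\Psi_1(t_r,\xi)$ minimizing $H_\theta(t_r,\cdot,\xi)$. We have $|s_r|\le C|\xi|$ and, for every $t$,
$$\partial_t\Psi_2(t,\xi)\ge(1-\tau)\int_0^1\rho(r)\big[H_\theta(t_r,s_r,\xi)+c|\xi|^2\big]dr .$$
The average $s=\int\rho(r)s_r\,dr$ belongs to $\partial\Psi_2(t,\xi)$. Continuity of the coefficients and Jensen's inequality give the following, for small $\tau$ and some $c_1>0$:
\begin{equation}\label{point}
\text{for every }(t,\xi)\text{ there is }s\in\partial\Psi_2(t,\xi)\text{ with }\ \partial_t\Psi_2(t,\xi)\ge H_\theta(t,s,\xi)+c_1|\xi|^2 .
\end{equation}
Since $\Psi_1+Ct|\xi|^2$ is nondecreasing in $t$, for small $\tau$ we also have
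\begin{equation}\label{ends}
\Psi_2(T,\cdot)\le(1-c)\Phi_\kappa^*,\qquad\Psi_2(0,\cdot)\ge(\alpha+c)\Psi(0,\cdot).
\end{equation}

\emph{Step 2. Conjugation.} Put $U=\Psi_2^*$ and $U_0(t,x)=\min_yU(t,x,y)$. The function $U_0$ is the conjugate of $p\mapsto\Psi_2(t,p,0)$. Both functions are homogeneous and positive away from the origin. By uniform convexity of $\Psi_2$ and the envelope theorem, both are $C^1$ in all variables, and
$$U_t=-\partial_t\Psi_2(t,\nabla U),\qquad\partial_tU_0=-\partial_t\Psi_2(t,\nabla U_0,0).$$
Write $D=(\partial_t,\nabla)$. It follows that $D(U-U_0)=0$ wherever $U=U_0$.

The subdifferential of a finite convex function at a point is the closed convex hull of the limits of its gradients at nearby points \cite[Theorem 25.6]{Roc}. Hence a map with closed graph and nonempty convex values contained in the subdifferential equals the subdifferential. We use this twice, with $t$ fixed.

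First consider the set of $s\in\partial\Psi_2(t,\xi)$ with $\partial_t\Psi_2\ge H_0(t,s,\xi)+c_1|\xi|^2$. It is nonempty by \eqref{point}, so it is all of $\partial\Psi_2(t,\xi)$. Since $s\in\partial\Psi_2(t,\nabla U(t,s))$, we get
\begin{equation}\label{quiet}
U_t+H_0(t,s,\nabla U)<0\qquad(s\ne0).
\end{equation}
Next consider the set of $x$ for which some $s=(x,y)$ satisfies \eqref{point} at $\xi=(p,0)$. It is the whole subdifferential of $\Psi_2(t,\cdot,0)$ at $p$. Take $p=\nabla U_0(t,x)$. Then for every $x\ne0$ there is $y$ with $\nabla U(t,x,y)=(p,0)$, hence $U(t,x,y)=U_0(t,x)$, and
\begin{equation}\label{active}
\partial_tU_0(t,x)+H_\theta\big(t,(x,y),(\nabla U_0(t,x),0)\big)<0 .
\end{equation}

\emph{Step 3. Flattening.} Let $\mathbb S=[0,T]\times\{|s|=1\}$, and put $\varrho=1-U_0/U\in[0,1]$ for $s\neq0$. For $0<\delta<1/4$ take $\chi\in C^1$ with $0\le\chi'\le1$, $\chi=0$ on $[0,\delta]$, and $\chi'=1$ on $[2\delta,1]$. Set $U^\delta=U_0+U\chi(\varrho)$. Then $|U^\delta-U|\le2\delta U$ and
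$$DU^\delta-DU=(\chi'-1)D(U-U_0)+(\chi-\varrho\chi')DU,\qquad
U^\delta_y=[\chi+(1-\varrho)\chi']\,U_y .$$
We have $|\chi-\varrho\chi'|\le2\delta$. By compactness, the supremum of $|D(U-U_0)|$ over $\mathbb S\cap\{\varrho\le2\delta\}$ tends to zero with $\delta$. So $U^\delta\to U$ in $C^1(\mathbb S)$.

By \eqref{ends} and \eqref{quiet}, every homogeneous function in some $C^1(\mathbb S)$-neighbourhood $\mathcal O$ of $U$ is positive on $\mathbb S$, satisfies \eqref{quiet}, and has the required bounds at $t=0$ and $t=T$. We take $\mathcal O$ open and fix $\delta$ with $U^\delta\in\mathcal O$.

\emph{Step 4. Tilting.} For $|x|=1$ consider the set of $y$ that satisfy \eqref{active} and $(1-\delta)U(t,x,y)<U_0(t,x)$. It is nonempty and convex, and both conditions are open in $(t,x,y)$. A partition of unity gives a smooth selection $\bar y(t,x)$. Extend it by $\bar y(t,\mu x)=\mu\bar y(t,x)$ for $\mu\ge0$. Let $\vartheta$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,1]$, and put
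$$V=U^\delta+\epsilon'\vartheta(\varrho)|y-\bar y(t,x)|^2 .$$
Since $\varrho=1$ when $x=0$, this function is $C^1$ on $\mathbb S$. It lies in $\mathcal O$ for small $\epsilon'>0$.

We claim that, for small $\epsilon'$, $V_y$ vanishes only where $y=\bar y$. On the compact set $\mathbb S\cap\{\varrho\ge\frac12\}$ we have $U^\delta_y\ne0$, so $V_y\ne0$ there. Where $\varrho>\delta$, convexity gives $\ip{U_y}{y-\bar y}\ge U(t,x,y)-U(t,x,\bar y)>0$. Where $\varrho\le\delta$, we have $U_y^\delta=0$. Hence $\ip{V_y}{y-\bar y}\ge2\epsilon'|y-\bar y|^2$ on $\{\varrho<\frac12\}$, which proves the claim.

At $y=\bar y$ we have $\varrho<\delta$ and $DV=DU_0$, so \eqref{active} applies. Therefore $V_t+H_\theta(t,s,\nabla V)<0$ on $\mathbb S$. The subsets of $\mathbb S$ on which the first inequality of \eqref{strict} fails are compact, decrease with $N$, and have empty intersection. So one of them is empty. Finally, replace $V$ by a smooth homogeneous function sufficiently close to it in $C^1(\mathbb S)$.
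\end{proof}

\subsection{From certificates to controls}

\begin{proposition}\label{suf}
There is $K_0$, depending only on the coefficients and weights, with the following property. Let $V$ be as in Proposition \ref{smooth} and $\nu=1+K_0\kappa^{-1/2}$. Then there is $C$ such that for every $(x_0,y_0)$ some $u\in\mathcal U$ satisfies
$$J_{\theta/\nu}(x_0;u)\le Ce^{\theta v},\qquad v:=V(0,x_0,y_0)+\tfrac12\ip{S_2y_0}{y_0}.$$
\end{proposition}

\begin{proof}
The constants $C$ may depend on $V,N,\theta,\kappa$, but not on $(x_0,y_0)$.

\emph{Step 1. A forward feedback system.} Multiply $V$ by a smooth cutoff that vanishes near $0$ and equals $1$ for $|s|\ge1$. This changes $V$ by a bounded function and makes it smooth with bounded Hessian. Let $\mathbf u(t,s)$ be the minimizer in $h(t,s,0,\nabla V)$, and let
\begin{equation}\label{zfeed}
\mathbf z(t,s)=-\frac{V_yV_x^\top\sigma}{|V_y|^2+\epsilon(1+|s|^2)} .
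\end{equation}
Both maps are globally Lipschitz in $s$, and $\mathbf z$ is bounded. Moreover,
$$\sigma^\top V_x+\mathbf z^\top V_y=\frac{\epsilon(1+|s|^2)}{|V_y|^2+\epsilon(1+|s|^2)}\,\sigma^\top V_x .$$
For $|s|\ge1$ the left side of the first inequality in \eqref{strict} is at most $-2c|s|^2$. If $N|V_y|^2\le2c|s|^2$, bound the fraction above by $1$. Otherwise bound it by $\epsilon N/c$. In both cases, for small $\epsilon$,
\begin{equation}\label{diss}
V_t+H_0(t,s,\nabla V)+\frac\theta2|\sigma^\top V_x+\mathbf z^\top V_y|^2\le-c|s|^2\qquad(|s|\ge1).
\end{equation}

Let $\X'=(X',Y')$ solve
\begin{equation}\label{fwd}
d\X'=[f(t,\X',\mathbf z,\mathbf u)+(b,-g)]\,dt+\begin{bmatrix}\sigma\\ \mathbf z\end{bmatrix}dW,\qquad\X'(0)=(x_0,y_0),
\end{equation}
with the feedbacks evaluated at $(t,\X')$. Put $u(t)=\mathbf u(t,\X'(t))$ and $Z'(t)=\mathbf z(t,\X'(t))$. In It\^o's formula for $V(t,\X')$, the Hessian, $b$, $g$, and the dependence of $l$ and $f$ on $\mathbf z$ contribute $O(1+|\X'|)$. So \eqref{diss} shows that
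$$\exp\theta\Big(\int_0^tl(r,\X',Z',u)\,dr+V(t,\X'(t))-Ct\Big)$$
is a positive local supermartingale, hence a supermartingale. Let $L'$ be the expression \eqref{cost} evaluated at $(\X',Z',u)$, and let $\Delta=Y'(T)-GX'(T)$. Then
\begin{equation}\label{pen}
\E\exp\theta\Big(L'+\frac\kappa2|\Delta|^2\Big)\le Ce^{\theta v}.
\end{equation}

\emph{Step 2. Restoring the terminal condition.} Let $(X,Y,Z)$ solve \eqref{state} with the same process $u$. Put $\hat X=X'-X$, $\hat Y=Y'-Y-\beta\hat X$ and $\hat Z=Z'-Z$. As in \eqref{tri},
$$-d\hat Y=(\hat B\hat Y+\hat C\hat Z)\,dt-\hat Z\,dW,\qquad\hat Y(T)=\Delta,$$
$$d\hat X=[(A_1+B_1\beta)\hat X+B_1\hat Y+C_1\hat Z]\,dt,\qquad\hat X(0)=0 .$$
We claim that $|\hat Z|\le C$. In case (a), let $\tilde{\mathbb P}$ be the measure under which $\tilde W=W-\int_0^\cdot\hat C\,dt$ is a Brownian motion. In case (b), $\hat C=0$ and no change of measure is needed. If $\dot\Pi=\Pi\hat B$ and $\Pi(T)=I_m$, the BSDE becomes $d(\Pi\hat Y)=\Pi\hat Z\,d\tilde W$.

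Written in terms of $\tilde W$, equation \eqref{fwd} has globally Lipschitz coefficients and a bounded diffusion coefficient. By \cite[Theorem 2.2.1]{Nua}, the Malliavin derivative $\mathcal D_t\X'(r)$, $r\ge t$, solves a homogeneous linear SDE with bounded adapted coefficients, started from the diffusion coefficient at time $t$. Hence $|\tilde\E[\mathcal D_t\Delta|\F_t]|\le C$. By the Clark--Ocone formula, $\Pi(t)^{-1}\tilde\E[\mathcal D_t\Delta|\F_t]$ is the second component of a solution of the BSDE. This solution is square integrable under the original measure too, and uniqueness proves the claim.

Let $\Delta^*=\sup_t\E[|\Delta|\,|\F_t]$. Since $\Pi(t)\hat Y(t)=\E[\Delta+\int_t^T\Pi\hat C\hat Z\,dr|\F_t]$ and $\sqrt L$ is a seminorm of the quadruple,
$$\sqrt{L(u)}\le\sqrt{L'}+K_1\Delta^*+C,$$
where $K_1$ depends only on the coefficients and weights. Young's inequality with parameter $\kappa^{-1/2}\le1$ gives
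$$L(u)\le(1+\kappa^{-1/2})L'+8K_1^2\kappa^{-1/2}\cdot\frac\kappa2(\Delta^*)^2+C .$$
By \eqref{pen} and \eqref{doob}, both $\E e^{\theta L'}$ and $\E e^{\theta\kappa(\Delta^*)^2/2}$ are at most $Ce^{\theta v}$. H\"older's inequality finishes the proof, with $K_0=1+8K_1^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

(i) If $J_{\theta'}(x_0;u)<\infty$, Proposition \ref{nec} with $x_j=x_0$ and $u_j=u$ gives certificates at all levels $\theta<\theta'$.

Conversely, let $\Psi$ be a certificate at level $\theta'$, let $0<\theta<\theta'$, and put $\alpha=(\theta/\theta')^{1/3}$. By Lemma \ref{calc}, $\alpha\Psi$ is a subsolution at level $\alpha\theta'$. We have $\Psi^*(T,s)\ge\max\{\Phi(s),c|s|^2\}$ and $(\alpha\Psi)^*=\Psi^*/\alpha$. Therefore
\begin{equation}\label{term}
\alpha\Psi(T,\cdot)\le\Phi_\kappa^*\quad\text{for all sufficiently large }\kappa.
\end{equation}
Take such a $\kappa$ with $1+K_0\kappa^{-1/2}\le1/\alpha$. Proposition \ref{smooth} gives $V$ at level $\alpha^2\theta'$, with $V(0,\cdot)\le\alpha^{-2}\Psi^*(0,\cdot)$. Proposition \ref{suf} then gives, for all $x_0$ and $y$,
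\begin{equation}\label{upper}
\ln J^*_\theta(x_0)\le C+\alpha^2\theta'\big[V(0,x_0,y)+\tfrac12\ip{S_2y}{y}\big]
\le C+\theta'\big[\Psi^*(0,x_0,y)+\tfrac12\ip{S_2y}{y}\big].
\end{equation}
The middle term is finite, which proves the formula for $\theta^*$.

The functional $J_\theta(x_0;\cdot)$ is convex. It is lower semicontinuous on $\mathcal U$ by Lemma \ref{apriori} and Fatou's lemma, and $J_\theta\ge\theta\delta_0\E\int_0^T|u|^2dt$. So a minimizer exists. It is unique when the value is finite, because
$$L\Big(\frac{u+u'}2\Big)\le\frac{L(u)+L(u')}2-\frac{\delta_0}4\int_0^T|u-u'|^2dt .$$

(ii) One inequality is the last assertion of Proposition \ref{nec}. For the other, it suffices to show that the control constructed above can be chosen affine when $\Psi$ is quadratic. We use the notation of the proof of Proposition \ref{smooth}. The functions $\Psi_2$ and $U$ are now quadratic. Write
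$$\partial_t\Psi_2-H_0(t,\nabla\Psi_2,\xi)=\tfrac12\ip{M(t)\xi}{\xi},$$
with $M$ symmetric and continuous, and split $M$ into blocks according to $(p,q)$. By \eqref{point}, $M>0$ and $M_{11}>\theta\sigma\sigma^\top$. Put $\mathbf z(t)=M_{21}M_{11}^{-1}\sigma$ and $\tilde p=p+M_{11}^{-1}M_{12}q$. For $\xi\ne0$,
$$\ip{M\xi}{\xi}=\ip{M_{11}\tilde p}{\tilde p}+\ip{(M_{22}-M_{21}M_{11}^{-1}M_{12})q}{q}>\theta|\sigma^\top\tilde p|^2=\theta|\sigma^\top p+\mathbf z^\top q|^2 .$$
Thus \eqref{diss} holds with $V=U$ and this deterministic $\mathbf z$, and $U(T,\cdot)\ge\Phi_\kappa$ by \eqref{ends}. The proof of Proposition \ref{suf} applies from \eqref{diss} onward. Equation \eqref{fwd} is now linear with additive noise, so $u$ is affine.

(iii) By \eqref{upper}, $\ln J^*_\theta(\lambda x)=O(\lambda^2)$ for every $\theta<\theta^*$. Proposition \ref{nec}, applied to optimal controls, and \eqref{upper} give, for $0<\theta_0<\theta<\theta'<\theta^*$,
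$$\mathcal V_{\theta_0}(x)\le\liminf_{\lambda\to\infty}\frac{\ln J^*_\theta(\lambda x)}{\theta\lambda^2}
\le\limsup_{\lambda\to\infty}\frac{\ln J^*_\theta(\lambda x)}{\theta\lambda^2}\le\frac{\theta'}\theta\,\mathcal V_{\theta'}(x).$$
The first inequality shows that $\theta\mapsto\mathcal V_\theta(x)$ is finite on $(0,\theta^*)$. This function is convex, by Lemma \ref{calc}(i) and the joint convexity of $(\Psi,s)\mapsto\Psi^*(0,s)$. It is therefore continuous, and we let $\theta_0,\theta'\to\theta$. \qed

\subsection{Proof of Theorem \ref{ric}}

Put $H^{(i)}(t,s,\xi)=H_0(t,s,\xi)+\frac i2(\theta|\sigma^\top p|^2-N|q|^2)$. Along the $i$th equation in \eqref{Ri},
\begin{equation}\label{flow}
\frac d{dt}\,\tfrac12\ip{Ps}{s}=-H^{(i)}(t,s,Ps),\qquad
\frac d{dt}\,\tfrac12\ip{P^{-1}\xi}{\xi}=H^{(i)}(t,P^{-1}\xi,\xi).
\end{equation}
Both equations can be written as $\dot P+\tilde A^\top P+P\tilde A+\tilde R=0$, where $\tilde A$ is affine in $P$ and $\tilde R=R_{ss}-R_{su}R_{uu}^{-1}R_{su}^\top\ge0$. So all matrices in $\mathcal P=\mathcal P(\theta,\kappa,N)$ are positive definite. If $\mathcal P$ is bounded, then so is $\tilde A$, and both operations preserve a bound $P\ge\kappa^{-1}e^{-C(T-t)}I$.

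(i) By Theorem \ref{main}, \eqref{term} and Proposition \ref{smooth}, for every large $\kappa$ there are $V$ and $N$ satisfying \eqref{strict}. We show that
$$\tfrac12\ip{Ps}{s}<V(t,s)\qquad\text{for all }(t,P)\in\mathcal P\text{ and }|s|=1 .$$
This holds for $(T,P_\kappa)$ and is preserved by convex combinations. Suppose that along a backward solution it first fails at $(t_0,s_0)$. By homogeneity, $s_0$ minimizes $V(t_0,s)-\frac12\ip{P(t_0)s}{s}$ over all $s$, so $P(t_0)s_0=\nabla V(t_0,s_0)$. By \eqref{flow} and \eqref{strict}, the time derivative of this difference at $(t_0,s_0)$ is negative. The difference is then negative just after $t_0$, a contradiction.

(ii) Let $\mathcal K_t$ be the closure of $\{P:(t,P)\in\mathcal P\}$. These sets are compact, convex, uniformly positive definite, and invariant under both backward flows. Put
$$\Psi(t,\xi)=\min_{P\in\mathcal K_t}\tfrac12\ip{P^{-1}\xi}{\xi}.$$
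This function is homogeneous. It is convex in $\xi$ because $\ip{P^{-1}\xi}{\xi}$ is jointly convex in $(P,\xi)$, and $\Psi(T,\cdot)=\Phi_\kappa^*$. If $P$ attains the minimum, then $\partial\Psi(t,\xi)=\{P^{-1}\xi\}$.

Follow the $i$th equation backward from $(t,P)$. By \eqref{flow}, $\Psi+Ct|\xi|^2$ is nondecreasing in $t$, and $\Psi_t\ge H^{(i)}(t,P^{-1}\xi,\xi)$ at every $t>0$ where the derivative exists. Take $i=1$ if $q=0$ and $i=0$ otherwise. This shows that $\Psi$ is a subsolution at level $\theta$. By Propositions \ref{smooth} and \ref{suf}, the value is finite at all parameters below $\theta/(1+K_0\kappa^{-1/2})$. \qed

\section{An example in which every affine control fails}

Let $n=m=d=k=1$, and consider
\begin{equation}\label{ex}
\begin{gathered}
dX=Y\,dt+dW,\qquad-dY=u\,dt-Z\,dW,\qquad X(0)=x_0,\quad Y(T)=0,\\
L(u)=\frac12\int_0^T\Big[(u-X)^2+\frac{X^2+Y^2}{T^2}\Big]dt .
\end{gathered}
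\end{equation}
In terms of the control $u-X$, the state is a coupled harmonic oscillator. Assumption \ref{A1} holds with $\beta=0$, and so does Assumption \ref{A2}(b).

\begin{theorem}\label{gap}
For the problem \eqref{ex}, $\taff\le1+\pi^2/2$ for every $T>0$. There are absolute constants $c,T_0>0$ such that $\theta^*\ge cT^{1/4}$ for $T\ge T_0$. Hence, if $T\ge T_0$ and $6\le\theta<cT^{1/4}$, there is a unique optimal control and its cost is finite, while every affine control has infinite cost.
\end{theorem}

\begin{proof}
For a function that is differentiable in $\xi$, the conditions on a certificate read
\begin{equation}\label{exHJ}
\Psi_t\ge\frac{|\nabla\Psi|^2}{2T^2}+p\Psi_q-q\Psi_p-\frac{q^2}2+\frac\theta2p^2\mathbf 1_{\{q=0\}},\qquad\Psi(T,0,q)=0 .
\end{equation}

\emph{Step 1. Affine controls.} Let $\Psi=\frac12\ip{\Sigma(t)\xi}{\xi}$ be a certificate at a level $\theta>1$, and put $\mu=\operatorname{tr}\Sigma\ge0$. Add the inequalities \eqref{sub} at $\xi=(1,0)$ and $\xi=(0,1)$. The rotation terms cancel. So $\mu$ is nondecreasing and, for a.e.\ $t$,
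$$\dot\mu\ge\theta-1+\frac{\operatorname{tr}\Sigma^2}{T^2}\ge\theta-1+\frac{\mu^2}{2T^2}.$$
Therefore
$$T\le\int_0^\infty\frac{d\mu}{\theta-1+\mu^2/(2T^2)}=\frac{\pi T}{\sqrt{2(\theta-1)}},$$
and Theorem \ref{main}(ii) gives $\taff\le1+\pi^2/2$.

\emph{Step 2. A non-quadratic function.} The idea is to meet the last term of \eqref{exHJ} with a narrow bump around the line $q=0$. Fix $\theta\ge1$ and put $\delta=1/(400\theta)$. Choose a smooth $\pi$-periodic function $\varphi$ with $0\le\varphi\le\theta/2$ and $|\varphi'|\le C\theta^2$, such that
$$\varphi(v)=\theta/2\ \text{ if }|\sin v|\le\delta,\qquad\varphi(v)=0\ \text{ if }|\sin v|\ge2\delta .$$
Then $I:=\int_0^\pi\varphi\le\pi\theta\delta<1/112$. Put $\Lambda(v)=\theta/(\cos^2v+\delta^2)$ and $\tau_0=K\theta^2$, where the absolute constant $K\ge1$ is chosen below.

Write $\xi=r(\cos\phi,\sin\phi)$, $\tau=T-t$ and $\omega=\phi-\tau$. Define $\Psi^0=r^2\psi(\tau,\omega)$ by
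\begin{align*}
\psi(\tau,\omega)&=\cos^2\omega\int_\tau^{\tau_0}\Lambda(v)\,dv+\int_0^\tau\Big[\tfrac12\sin^2(\omega+v)-\varphi(v-\tfrac\pi2)\Big]dv,&&\tau\le\tau_0,\\
\psi(\tau,\omega)&=\psi(\tau_0,\omega)+\int_{\tau_0}^\tau\Big[\tfrac12\sin^2(\omega+v)-\varphi(\omega+v)\Big]dv,&&\tau\ge\tau_0 .
\end{align*}
Then $\Psi^0(T,0,q)=0$ and, for $\tau\ne\tau_0$,
\begin{equation}\label{lin}
\Psi^0_t-(p\Psi^0_q-q\Psi^0_p)=-r^2\psi_\tau\ge-\frac{q^2}2+\frac\theta2p^2\mathbf 1_{\{q=0\}}.
\end{equation}
For $q\ne0$ this holds because $\Lambda,\varphi\ge0$. Let $q=0$, so that $\sin(\omega+\tau)=0$. If $\tau>\tau_0$, use $\varphi(\omega+\tau)=\theta/2$. If $\tau<\tau_0$, use $\cos^2\omega=\cos^2\tau$ and $\Lambda(\tau)\cos^2\tau+\varphi(\tau-\frac\pi2)\ge\theta/2$.

\emph{Step 3. Convexity.} For $\tau\le\tau_0$ the function $\Psi^0$ is a quadratic form in $\xi$, so it suffices to check its sign. It is nonnegative for $\tau\le1$, since $\varphi(v-\frac\pi2)=0$ on $[0,1]$. For $1\le\tau\le\tau_0$,
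$$\psi\ge\tfrac14(\tau-|\sin\tau|)-2\tau I\ge\frac\tau{28}-\frac\tau{56}=\frac\tau{56}.$$
The function $\frac12\sin^2-\varphi$ has mean $a=\frac14-I/\pi>0$. Its primitive is $av+F(v)$, where $F$ is periodic and $\|F\|_{C^2}\le C\theta^2$. For $\tau\ge\tau_0$,
$$\Psi^0=r^2\psi(\tau_0,\omega)+a(\tau-\tau_0)r^2+r^2[F(\omega+\tau)-F(\omega+\tau_0)].$$
The Hessian of the first term is at least $\tau_0/28$ times the identity. Away from the origin, the Hessian of the last term has norm at most $C\theta^2$. Since $\Psi^0$ is $C^1$ in $\xi$, it is convex if $K$ is large enough.

\emph{Step 4. The state cost.} We have $\int_0^\pi\Lambda\le\pi\theta/\delta$, so $\psi\le800\pi K\theta^4+T/2$. Let $T\ge T_0:=1600\pi K$ and take $\theta=(T/T_0)^{1/4}$. Then $\Psi^0\le T|\xi|^2$. By convexity and Euler's identity,
$$\Psi^0(t,\xi)=(\Psi^0)^*(t,\nabla\Psi^0)\ge\frac{|\nabla\Psi^0|^2}{4T}.$$
Put $\gamma(t)=(1+2\tau/T)^{-1}\in[\frac13,1]$ and $\Psi=\gamma\Psi^0$. Since $\dot\gamma=2\gamma^2/T$, we have $\dot\gamma\Psi^0\ge|\nabla\Psi|^2/(2T^2)$. Together with \eqref{lin}, this gives \eqref{exHJ} with $\theta/3$ in place of $\theta$. The function $\Psi$ is Lipschitz in $t$, so it is a certificate. Theorem \ref{main}(i) gives $\theta^*\ge\frac13(T/T_0)^{1/4}$.
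\end{proof}

\begin{remark}\label{rem:LS}
The feedback of \cite[Theorem 5.1]{LS} can fail to be optimal even when its Riccati equations are globally solvable. In the scalar case of \eqref{state}--\eqref{cost}, take $T=x_0=\sigma=G=D_2=S_2=1$, $l=u^2/2$, and all other data zero. In the notation of that paper, $\alpha_1=\alpha_2=\beta_2=0$ and $\beta_1=1$. The proposed control is $u=0$, with cost $e^{\theta/2}$. But $u=-1/2$ gives $Y(0)=1/2$ and cost $e^{\theta/4}$. The verification there uses $Y=\beta_1X+\beta_2$ for every control, although this relation was derived only for the proposed one. This remark does not concern the maximum principle of \cite{LS}.
\end{remark}

\section{Concluding remarks}

Under Assumptions \ref{A1} and \ref{A2}, we have characterized the breakdown value of the LEQ problem for fully coupled FBSDEs, both by a convex Hamilton--Jacobi inequality and by a Riccati criterion. Affine controls attain only the levels that have quadratic certificates, and these can fall short of $\theta^*$ by an arbitrarily large factor. The gain comes from letting $Z$ depend on the direction of the state, as in \eqref{zfeed}.

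Several questions remain. We do not treat $\theta=\theta^*$, and we give no closed formula for the optimal control. When $Y$ or $W$ is multidimensional, we do not treat the case in which $Z$ enters the drifts or the cross terms. The exponent $1/4$ in Theorem \ref{gap} is not claimed to be sharp.

\end{document}
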